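# Stability and uniqueness for the three-dimensional bidomain system: the sharp range of ionic growth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### a) Aim of the paper and main results.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, $T>0$ and $\Omega_T=\Omega\times(0,T)$. In the bidomain description of cardiac tissue, the potentials $\Phi_i$, $\Phi_e$, their difference $\Phi_{tr}=\Phi_i-\Phi_e$ and a gating variable $W$ obey

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i\quad\text{in }\Omega_T,\tag{1.1}$$

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e\quad\text{in }\Omega_T,\tag{1.2}$$

$$\partial_tW+G(\Phi_{tr},W)=0\quad\text{in }\Omega_T,\tag{1.3}$$

$$\mathfrak n^{T}M_i\nabla\Phi_i=\mathfrak n^{T}M_e\nabla\Phi_e=0\ \text{ on }\partial\Omega\times(0,T),\qquad \Phi_{tr}(0)=\Phi_0,\quad W(0)=W_0.\tag{1.4}$$

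Throughout, the conductivities are symmetric and merely measurable, with

$$\mu_1|\xi|^2\le\xi^TM_i(x)\,\xi,\ \ \xi^TM_e(x)\,\xi\le\mu_2|\xi|^2\qquad(0<\mu_1\le\mu_2),\tag{1.5}$$

where both bounds apply to both matrices. We write $V=W^{1,2}(\Omega)$ and $L^r[X]=L^r[(0,T),X]$.

For ionic models of FitzHugh-Nagumo type, well-posedness goes back to [Colli Franzone/Savaré 02]; see [Hieber/Prüss 18] for strong solutions. [Bourgault/Coudière/Pierre 09] constructed weak solutions for a class of models

$$I_{ion}(\varphi,w)=f(\varphi)+h(\varphi)\,w,\qquad G(\varphi,w)=\varepsilon\,w+g(\varphi),\tag{1.6}$$

where $f$, $h$, $g$ grow at most with the powers $p-1$, $p/2-1$, $p/2$, and $2\le p\le6$. Their uniqueness theorem needs a one-sided Lipschitz condition which is violated already by $h(\varphi)=\varphi$. Likewise, [Boulakia/Fernández/Gerbeau/Zemzemi 08] obtain uniqueness for the FitzHugh-Nagumo model only.

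The closest earlier result is [Kunisch/Wagner 14], Theorems 1.1.–1.4. It gives uniqueness and Lipschitz dependence on $I_i,I_e\in L^2[V^*]$ for three models with $p=4$: the FitzHugh-Nagumo, the Rogers-McCulloch and the linearized Aliev-Panfilov model. The initial values $\Phi_0\in L^2(\Omega)$ and $W_0\in L^4(\Omega)$ are kept fixed there. Remarks 3.4. and 3.5. of that paper lower the exponent $4$ to $8/3$ or $3$, depending on the model.

The present paper determines how far this theorem extends. We say that the model (1.6) is *of order* $p\ge2$ if $\varepsilon\in\mathbb R$, $f,g,h\in C^1(\mathbb R)$ and, with constants $c_0,c_1>0$,

$$\begin{gathered}c_0(1+|\varphi|)^{p-2}-c_1\le f'(\varphi)\le c_1(1+|\varphi|)^{p-2},\\ |h(\varphi)|+(1+|\varphi|)\,|h'(\varphi)|+|g'(\varphi)|\le c_1(1+|\varphi|)^{p/2-1}.\end{gathered}\tag{1.7}$$

This is a differentiated form of the growth conditions above. For even $p$, it holds for all polynomials with $\deg h\le p/2-1$, $\deg g\le p/2$ and $\deg f=p-1$, the leading coefficient of $f$ being positive. The decisive exponent for the gating variable is

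$$q=\max\{\,3/2,\ 3-6/p\,\}.\tag{1.8}$$

Thus $q=3/2$ for $p=4$, and $q\le2$ exactly if $p\le6$. Let $\mathcal D$ be the Banach space of all data

$$(\Phi_0,W_0,I_i,I_e)\in L^2(\Omega)\times L^{\min\{q,2\}}(\Omega)\times L^2[V^*]\times L^2[V^*]$$

with $\langle I_i(t)+I_e(t),1\rangle=0$ for almost all $t$. Weak solutions are defined in Subsection 2.b). The symbol $\Delta$ denotes the difference of corresponding quantities for two solutions.

**Theorem 1.1. (Stability estimate up to the order six)** *Let the ionic model be of order $2\le p\le6$, and let $\mathcal B\subset\mathcal D$ be*

*1) a sufficiently small neighbourhood of an arbitrary point of $\mathcal D$, or*

*2) if $p<6$, any bounded set on which the functions $|W_0|^q$ are uniformly integrable.*

*Then there is a constant $C$ such that any two weak solutions with data in $\mathcal B$ satisfy*

$$\begin{aligned}&\|\Delta\Phi_{tr}\|_{C^0[L^2]}+\|\Delta\Phi_{tr}\|_{L^2[V]}+\|\partial_t\Delta\Phi_{tr}\|_{L^{p/(p-1)}[V^*]}+\|\Delta\Phi_{tr}\|^{p/2}_{L^p(\Omega_T)}\\&\qquad+\|\Delta\Phi_e\|_{L^2[V]}+\|\Delta W-e^{-\varepsilon t}\Delta W_0\|_{W^{1,2}[L^2]}\\&\le C\,\bigl(\|\Delta\Phi_0\|_{L^2}+\|\Delta W_0\|_{L^q}+\|\Delta I_i\|_{L^2[V^*]}+\|\Delta I_e\|_{L^2[V^*]}\bigr).\end{aligned}\tag{1.9}$$

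**Theorem 1.2. (Uniqueness of weak solutions)** *1) For a model of order $2\le p\le6$, all data in $\mathcal D$ admit exactly one weak solution. This includes all initial values $\Phi_0,W_0\in L^2(\Omega)$.*

*2) For a model of order $p>6$, a weak solution with $W\in C^0[L^q]$ is the only weak solution for its data.*

The next theorem shows that the bound $p\le6$ in Part 1) and the exponent $q$ in Part 2) are optimal, whatever the domain and the conductivities.

**Theorem 1.3. (Non-uniqueness for every order above six)** *Let $p>6$, $\varepsilon\ge0$ and $2\le r<q$, and consider the following model of order $p$:*

$$I_{ion}(\varphi,w)=|\varphi|^{p-2}\varphi+|\varphi|^{p/2-2}\varphi\,w,\qquad G(\varphi,w)=\varepsilon\,w+|\varphi|^{p/2}.\tag{1.10}$$

*For all $\Omega$, $T$, $M_i$, $M_e$ as above, there are stimuli $I_i=-I_e$ of arbitrarily small norm in $L^\infty[V^*]$ for which the system with $\Phi_0=W_0=0$ has a continuum of weak solutions with $W\in C^0[L^r]$.*

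For $p=8$, this is the polynomial model $I_{ion}=\varphi^7+\varphi^3w$, $G=\varepsilon w+\varphi^4$.

**Theorem 1.4. (Optimality of the exponent $3/2$)** *Consider the Rogers-McCulloch or the linearized Aliev-Panfilov model with $I_i=I_e=0$. There are initial values $\Phi_0^n,W_0^n\in L^\infty(\Omega)$ such that $\Phi_0^n\to0$ in $L^2(\Omega)$, $\|W_0^n\|_{L^{3/2}}$ is constant and $W_0^n\to0$ in $L^r(\Omega)$ for all $1\le r<3/2$, while $\|\Phi_{tr}^n\|_{L^2[V]}\to\infty$.*

Zero data give the zero solution. For these two models, therefore, (1.9) fails if $q=3/2$ is replaced by a smaller exponent, and the uniform integrability in Theorem 1.1., 2) cannot be omitted. All four theorems hold for the monodomain system as well, with $\Phi_e$ and the compatibility condition left out.

For the three models of Kunisch and Wagner, Theorem 1.1., 2) contains their estimate and improves it in three respects. It admits $W_0\in L^{3/2}(\Omega)$, it allows the initial values to vary, and it controls the time derivative in $L^{4/3}[V^*]$ instead of $L^1[V^*]$ (cf. their Corollaries 3.2. and 3.3.). Its proof retains the dissipation supplied by $f$ and splits the remaining critical potential as in [Brezis/Kato 79].

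We know of no earlier example of non-uniqueness for (1.1)–(1.4) with smooth kinetics. The strategy of prescribing an unstable solution and reading off the force is that of [Vishik 18] and [Albritton/Brué/Colombo 22]. Instability also underlies the result of [Glogić/Hofmanová/Lange/Luongo 25] on the focusing heat equation. A transfer from small to large scales along a lacunary sequence occurs in [Coiculescu/Palasek 25] for the Navier-Stokes equations. In our situation, neither self-similarity nor a comparison principle is available. We amplify an almost constant perturbation on an array of small spots, let diffusion make it almost constant again, and repeat this on infinitely many scales.

Section 2 contains the weak formulation and the existence theorem. Theorems 1.1. and 1.2. are proved in Section 3, and Theorems 1.3. and 1.4. in Section 4.

### b) Notations.

The norm of $L^r=L^r(\Omega)$ is $\|\cdot\|_r$, the scalar product of $L^2$ is $(\cdot,\cdot)$, and $p'=p/(p-1)$. For a time interval $J$ other than $(0,T)$, we write $L^r[J,X]$. The imbeddings $V\hookrightarrow L^6$ and $L^{6/5}\hookrightarrow V^*$ are used without comment. The positive constants $c$ and $C$ may change from line to line.

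### c) Auxiliary results.

**Theorem 1.5. (Hölder regularity for the Neumann problem)** ([Nittka 11], Proposition 3.6.) *Let $M=M_i$ or $M=M_e$. There are $\alpha\in(0,1)$ and $C>0$ such that, whenever $\zeta\in V$ and $F\in L^2$ satisfy $\int_\Omega\nabla\psi^TM\nabla\zeta\,dx=(F,\psi)$ for all $\psi\in V$, we have $\|\zeta\|_{C^{0,\alpha}}\le C(\|\zeta\|_2+\|F\|_2)$.*

**Theorem 1.6. (Chain rule and compactness)** ([Chepyzhov/Vishik 02], Chapter II, Theorem 1.8; [Simon 87], Corollary 4.)

*1) If $v\in L^2[V]\cap L^p(\Omega_T)$ and $\partial_tv\in L^2[V^*]+L^{p'}(\Omega_T)$, then $v\in C^0[L^2]$, and $\|v\|_2^2$ is absolutely continuous with derivative $2\langle\partial_tv,v\rangle$.*

*2) The imbeddings $L^2[V]\cap W^{1,1}[V^*]\hookrightarrow L^2(\Omega_T)$ and $L^\infty[V]\cap W^{1,2}[L^2]\hookrightarrow C^0[L^2]$ are compact.*

## 2. Weak solutions of the monodomain and bidomain system.

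### a) The ionic models.

With $0<a<1$ and $b,\kappa,\varepsilon>0$, the three classical models are the following. All are of order $4$.

| Model | $f(\varphi)$ | $h(\varphi)$ | $g(\varphi)$ |
|---|---|---|---|
| FitzHugh-Nagumo | $\varphi(\varphi-a)(\varphi-1)$ | $1$ | $-\varepsilon\kappa\varphi$ |
| Rogers-McCulloch | $b\,\varphi(\varphi-a)(\varphi-1)$ | $\varphi$ | $-\varepsilon\kappa\varphi$ |
| linearized Aliev-Panfilov | $b\,\varphi(\varphi-a)(\varphi-1)$ | $\varphi$ | $-\varepsilon\kappa((a+1)\varphi-\varphi^2)$ |

For a model of order $p$, we put

$$s=2q/3=\max\{1,\,2-4/p\},\qquad\omega(W,R)=\|(|W|-R)_+\|_q\quad(W\in L^q,\ R>0).$$

The function $\omega(\cdot,R)$ is $1$-Lipschitz on $L^q$. As $R\to\infty$, it tends to zero uniformly on compact subsets of $L^q$, and on sets where $|W|^q$ is uniformly integrable.

**Lemma 2.1.** *For all numbers $P\ge1$, $w\ge0$, $\eta>0$ and all $W\in L^q$, $\psi\in V$,*

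$$P^{(p/2-2)_+}\,w\le\eta\,P^{p-2}+C_\eta\,w^s,\tag{2.1}$$

$$\int_\Omega|W|^s\psi^2\,dx\le C\,\omega(W,R)^s\,\|\psi\|_V^2+(2R)^s\|\psi\|_2^2.\tag{2.2}$$

**Proof.** For $p\le4$, (2.1) is trivial. For $p>4$, it is Young's inequality with the conjugate exponents $2(p-2)/(p-4)$ and $s$. For (2.2), use $|W|^s\le(2R)^s+2^s(|W|-R)_+^s$ and Hölder's inequality with the exponents $3/2$ and $3$. ∎

### b) Weak formulation and reduced system.

Define $A_i,A_e\colon V\to V^*$ by $\langle A_{i,e}\zeta,\psi\rangle=\int_\Omega\nabla\psi^TM_{i,e}\nabla\zeta\,dx$. A *weak solution* for data in $\mathcal D$ is a triple

$$\Phi_{tr}\in C^0[L^2]\cap L^2[V]\cap L^p(\Omega_T),\qquad\Phi_e\in L^2[V],\qquad W\in C^0[L^{\min\{q,2\}}]$$

with $\int_\Omega\Phi_e\,dx=0$ which takes the initial values and satisfies (1.3) as well as

$$\partial_t\Phi_{tr}+A_i(\Phi_{tr}+\Phi_e)+I_{ion}(\Phi_{tr},W)=I_i,\qquad A_i\Phi_{tr}+(A_i+A_e)\Phi_e=I_i+I_e.$$

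Time derivatives are distributional. The test functions belong to $V\cap L^p$ for the last two equations, and to $L^\infty$ for (1.3). For $p=4$ and $W_0\in L^2$, this is the concept of [Kunisch/Wagner 14].

From now on, we write $u=\Phi_{tr}$. Since $g(u)\in L^2(\Omega_T)$, the gating equation means that

$$W=e^{-\varepsilon t}W_0+Z,\qquad Z\in W^{1,2}[L^2],\qquad\partial_tZ+\varepsilon Z+g(u)=0,\quad Z(0)=0.\tag{2.3}$$

The operators $A_i$, $A_e$ and $A_i+A_e$ map the functions of mean zero isomorphically onto the functionals vanishing on constants. Inverses are understood in this sense. Following [Bourgault/Coudière/Pierre 09], we eliminate

$$\Phi_e=(A_i+A_e)^{-1}(I_i+I_e-A_iu)\tag{2.4}$$

and obtain the equivalent reduced equation

$$\partial_tu+Au+I_{ion}(u,W)=S,\qquad S=I_i-A_i(A_i+A_e)^{-1}(I_i+I_e).\tag{2.5}$$

The operator $A=A_i(A_i+A_e)^{-1}A_e$ is symmetric and annihilates constants, and $A^{-1}=A_i^{-1}+A_e^{-1}$. Hence

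$$\tfrac12\mu_1\|\nabla\psi\|_2^2\le\langle A\psi,\psi\rangle\le\tfrac12\mu_2\|\nabla\psi\|_2^2.$$

In $L^2$, it is nonnegative and self-adjoint with compact resolvent.

The monodomain system is (2.3), (2.5) with $M_e=\lambda M_i$ and with $S$ replaced by $(\lambda I_i-I_e)/(1+\lambda)$. We work with (2.3), (2.5) for arbitrary $S\in L^2[V^*]$, which covers both systems. In both, $I_e=-I_i$ gives $S=I_i$.

Put $P=1+|u|$. By (1.7) and (2.1),

$$|I_{ion}(u,W)|\le C\,(P^{p-1}+P^{p/2-1}|W|)\le C\,(P^{p-1}+|W|^sP).\tag{2.6}$$

For $p>6$, the middle expression lies in $L^{p'}(\Omega_T)$. For $p\le6$, the last one lies in $L^{p'}(\Omega_T)+L^2[L^{6/5}]$. So Theorem 1.6., 1) applies to all weak solutions and to their differences.

We also record the linear energy estimate. Let $\partial_ty+Ay+ky=F_1+F_2$ on $J=[t',t'']\subset[0,T]$ with a bounded function $k\ge0$. Testing with $y$ gives

$$\|y\|_{C^0[J,L^2]}+\|y\|_{L^2[J,V]}\le C\,\bigl(\|y(t')\|_2+\|F_1\|_{L^1[J,L^2]}+\|F_2\|_{L^2[J,V^*]}\bigr),\tag{2.7}$$

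where $C$ is independent of $k$ and $J$.

The idea of bounding the potential by elliptic regularity and interpolation, used in the next lemma, appears in [Veneroni 09].

**Lemma 2.2. (Smoothing)** *The domain of $A$ in $L^2$ is continuously imbedded into $C^{0,\alpha}(\overline\Omega)$. For $0<t\le T$ and $\psi\in L^2$,*

$$\|e^{-tA}\psi\|_{C^{0,\alpha}}+t\,\|Ae^{-tA}\psi\|_\infty\le C\,t^{-1}\|\psi\|_2,\qquad\|e^{-tA}\psi\|_\infty\le C\,t^{-3/(3+2\alpha)}\|\psi\|_2.\tag{2.8}$$

**Proof.** If $A\zeta=F\in L^2$, then $\zeta$ is the sum of its mean value, $A_i^{-1}F$ and $A_e^{-1}F$. Theorem 1.5. gives the imbedding. The first estimate then follows from $\|A^je^{-tA}\psi\|_2\le Ct^{-j}\|\psi\|_2$, $j=0,1,2$.

Averaging over the intersection of $\Omega$ with a ball of radius $\rho\le1$ yields $\|\zeta\|_\infty\le\rho^\alpha\|\zeta\|_{C^{0,\alpha}}+C\rho^{-3/2}\|\zeta\|_2$. The choice $\zeta=e^{-tA}\psi$, $\rho=(t/T)^{2/(3+2\alpha)}$ gives the second estimate. ∎

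### c) Existence and a-priori estimate.

**Proposition 2.3.** *Let the model be of order $p\le6$. There is a number $\eta_1>0$, independent of the data and of $R$, with the following property. If*

$$\|\Phi_0\|_2\le R,\qquad\|S\|_{L^2[V^*]}\le R,\qquad\omega(W_0,R)\le\eta_1,\tag{2.9}$$

*then a weak solution exists, and every weak solution satisfies*

$$\|u\|_{C^0[L^2]}+\|u\|_{L^2[V]}+\|u\|_{L^p(\Omega_T)}+\|Z\|_{C^0[L^2]}\le C(R).\tag{2.10}$$

Every point of $\mathcal D$ satisfies (2.9) for large $R$.

**Proof.** • **Step 1.** *The estimate.* With $P=1+|u|$, (1.7) gives $f(u)u\ge cP^p-CP^2$ and $|h(u)u|+|g(u)|\le CP^{p/2}$. We apply Cauchy's inequality to $P^{p/2}|Z|$ and (2.1) to $P^{p/2}|W_0|$, and obtain

$$u\,I_{ion}(u,W)+Z\,(\varepsilon Z+g(u))\ge c\,P^p-C\,(P^2+Z^2+|W_0|^sP^2).$$

Testing (2.5) with $u$ and (2.3) with $Z$ therefore yields

$$\begin{aligned}\frac d{dt}\bigl(\|u\|_2^2+\|Z\|_2^2\bigr)&+c\,\bigl(\|u\|_V^2+\|P\|_p^p\bigr)\\&\le C\Bigl(1+\|u\|_2^2+\|Z\|_2^2+\|S\|_{V^*}^2+\int_\Omega|W_0|^sP^2dx\Bigr).\end{aligned}\tag{2.11}$$

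We estimate the last integral by (2.2), using $\|P\|_V\le C+\|u\|_V$. For small $\eta_1$, the resulting multiple of $\|u\|_V^2$ is absorbed on the left. Gronwall's inequality gives (2.10).

• **Step 2.** *Existence.* Let $V_N\subset L^\infty$ be spanned by the first $N$ eigenfunctions of $A$. We seek $u_N(t)\in V_N$ satisfying (2.5) for test functions in $V_N$. Here $u_N(0)$ is the projection of $\Phi_0$, and $W_N$, $Z_N$ are given by (2.3). This is a locally Lipschitz differential equation in $V_N\times L^2$. Step 1 applies to it, so its solution exists on $[0,T]$ and obeys (2.10).

The projections onto $V_N$ are uniformly bounded in $V$, and we have $q\le2$ and $6/5\le p'\le2$. By (2.6), $I_{ion}(u_N,W_N)$ is therefore bounded in $L^{6/5}(\Omega_T)$, and $\partial_tu_N$ in $L^{p'}[V^*]$. By Theorem 1.6., 2), a subsequence of $u_N$ converges to some $u$ in $L^2(\Omega_T)$ and almost everywhere.

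As $g(u_N)$ is bounded in $L^2(\Omega_T)$, it converges to $g(u)$ in $L^1(\Omega_T)$. Thus $Z_N\to Z$ in $C^0[L^1]$. Along a further subsequence, $I_{ion}(u_N,W_N)\to I_{ion}(u,W)$ almost everywhere, hence weakly in $L^{6/5}(\Omega_T)$. The limit solves (2.3), (2.5) with the given initial values, and $u\in C^0[L^2]$ by Theorem 1.6., 1). ∎

## 3. Proof of the stability estimate.

### a) The difference of two solutions.

**Proposition 3.1.** *For every model of order $p\ge2$, there is a number $\eta_2>0$, independent of the data and of $R$, with the following property. Let $(u_1,W_1)$, $(u_2,W_2)$ be weak solutions with $W_1\in C^0[L^q]$ and*

$$\sup_t\,\omega(W_1(t),R)\le\eta_2.\tag{3.1}$$

*1) If their data coincide, then so do the solutions.*

*2) If $p\le6$ and both data satisfy (2.9), then (1.9) holds with $C=C(R)$.*

**Proof.** Put $v=u_1-u_2$, $z=Z_1-Z_2$, $P=1+|u_1|+|u_2|$ and $\mathcal N(t)=\|P^{p/2-1}v\|_2$. Let $\hat w=|\Delta W_0|/\|\Delta W_0\|_q$, with $\hat w=0$ if $\Delta W_0=0$.

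• **Step 1.** *Pointwise estimates.* We write $\Delta I_{ion}=X_1+X_2+X_3+X_4$ with

$$X_1=f(u_1)-f(u_2),\qquad X_2=(h(u_1)-h(u_2))\,W_1,$$

$$X_3=h(u_2)\,z,\qquad X_4=h(u_2)\,e^{-\varepsilon t}\Delta W_0.$$

On the quarter of the segment between $u_1$ and $u_2$ next to the endpoint of larger modulus, we have $1+|\varphi|\ge P/4$. Hence (1.7) gives

$$X_1v\ge(c\,P^{p-2}-c_1)\,v^2,\qquad|X_1|\le C\,P^{p-2}|v|.\tag{3.2}$$

By (1.7) and (2.1), applied with $w=|W_1|$ and with $w=\hat w$, we get for every $\eta>0$

$$|X_2|\le(\eta\,P^{p-2}+C_\eta|W_1|^s)\,|v|,\qquad|X_4|\le C\,\|\Delta W_0\|_q\,(P^{p-1}+\hat w^sP).\tag{3.3}$$

Finally,

$$|X_3|\le C\,P^{p/2-1}|z|,\qquad|g(u_1)-g(u_2)|\le C\,P^{p/2-1}|v|.\tag{3.4}$$

• **Step 2.** *The energy estimate.* We test the difference of the equations (2.5) with $v$, and the difference of the equations (2.3) with $z$. By (3.4), the two coupling terms are bounded by $C\mathcal N\|z\|_2$. Since $\|\hat w^s\|_{3/2}\le1$, Hölder's inequality gives

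$$\int_\Omega|X_4v|\,dx\le C\,\|\Delta W_0\|_q\,\bigl(\|P\|_p^{p/2}\,\mathcal N+\|P\|_6\|v\|_6\bigr).$$

We fix a small $\eta$ in (3.3) and use (3.2) and Cauchy's inequality. This yields

$$\begin{aligned}\frac d{dt}\bigl(\|v\|_2^2+\|z\|_2^2\bigr)+c\,\bigl(\|v\|_V^2+\mathcal N^2\bigr)\le{}&C\,\bigl(\|v\|_2^2+\|z\|_2^2\bigr)+C\int_\Omega|W_1|^sv^2dx\\&+C\,\|\Delta S\|_{V^*}^2+C\,\|\Delta W_0\|_q^2\,\bigl(\|P\|_p^p+\|P\|_V^2\bigr),\end{aligned}$$

with constants independent of the solutions. For small $\eta_2$, (2.2) and (3.1) bound the term with $W_1$ by $\frac c2\|v\|_V^2+CR^s\|v\|_2^2$. Gronwall's inequality now proves Part 1). In Part 2), it gives together with (2.10)

$$\begin{aligned}\|v\|_{C^0[L^2]}+\|v\|_{L^2[V]}&+\|z\|_{C^0[L^2]}+\|P^{p/2-1}v\|_{L^2(\Omega_T)}\\&\le C(R)\,\bigl(\|\Delta\Phi_0\|_2+\|\Delta W_0\|_q+\|\Delta S\|_{L^2[V^*]}\bigr).\end{aligned}\tag{3.5}$$

• **Step 3.** *The remaining norms.* Since $|v|^p\le P^{p-2}v^2$, (3.5) bounds $\|v\|_{L^p(\Omega_T)}^{p/2}$. By (3.4), it bounds $\partial_tz$ in $L^2(\Omega_T)$. The estimate for $\Delta\Phi_e$ follows from (2.4). By (3.2)–(3.4),

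$$\begin{aligned}|\Delta I_{ion}|\le{}&C\,P^{p/2-1}\bigl(P^{p/2-1}|v|+|z|+\|\Delta W_0\|_qP^{p/2}\bigr)\\&+C\,\bigl(|W_1|^s|v|+\|\Delta W_0\|_q\,\hat w^sP\bigr).\end{aligned}$$

We estimate the first summand in $L^{p'}(\Omega_T)$, using $1/p'=(p-2)/(2p)+1/2$. We estimate the second in $L^2[L^{6/5}]$, using $\|W_1(t)\|_q\le R|\Omega|^{1/q}+\eta_2$. By (2.10) and (3.5), both are bounded by a multiple of the right-hand side of (3.5). For $p\le6$, both spaces are imbedded into $L^{p'}[V^*]$. So $\partial_tv=\Delta S-Av-\Delta I_{ion}$ obeys the asserted bound. ∎

### b) Proof of Theorem 1.1.

*Part 1)* Fix a point of $\mathcal D$ and a corresponding weak solution $(u^*,W^*)$. The trajectory of $W^*$ is compact in $L^q$. We may thus choose $R$ such that (2.9) holds with strict inequalities and $\sup_t\omega(W^*(t),R)\le\eta_2/2$. Then (2.9) persists for nearby data.

We apply Proposition 3.1. with $W_1=W^*$. Since $q\le2$, every weak solution with data in a sufficiently small neighbourhood $\mathcal B$ satisfies $\|W-W^*\|_{C^0[L^q]}\le\eta_2/2$. All these solutions obey (3.1), so the proposition applies to any two of them.

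*Part 2)* Here (2.9) holds on $\mathcal B$ with a common $R$. By (2.10), $Z$ is uniformly bounded in $C^0[L^2]$. Since $q<2$, the functions $|Z(t)|^q$ are uniformly integrable. By (2.3), so are the functions $|W(t)|^q$. After enlarging $R$, (3.1) holds for all solutions with data in $\mathcal B$, and Proposition 3.1. applies. ∎

### c) Proof of Theorem 1.2.

Existence for $p\le6$ is Proposition 2.3. In both parts, one of the solutions to be compared has $W\in C^0[L^q]$, and so satisfies (3.1) for large $R$. Uniqueness follows from Proposition 3.1., 1). ∎

## 4. Sharpness of the exponents.

### a) An unstable solution of the model (1.10).

Put $m=p/2>3$. The functions $f=|\varphi|^{p-2}\varphi$, $h=|\varphi|^{m-2}\varphi$ and $g=|\varphi|^m$ are of class $C^2$.

• **Step 1.** *Exponents and scales.* With $\alpha$ from Lemma 2.2., we choose $\gamma,\sigma,\beta>0$ such that

$$\begin{gathered}\gamma(p-1)+2\beta\le\tfrac52(1-\sigma),\qquad\gamma m+2\beta\le\tfrac3r(1-\sigma),\qquad\gamma+2\beta\le\tfrac12(1-3\sigma),\\\gamma(m-1)\ge1+2\beta,\qquad2\beta\le\alpha\sigma.\end{gathered}\tag{4.1}$$

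To see that this is possible, set $\gamma=1/(m-1)$ and $\sigma=\beta=0$. The first three inequalities then hold strictly because $p>6$ and $r<q$. Now increase $\gamma$ slightly, choose $\sigma$ small, and finally choose $\beta$ small. Note that $2\beta<1/2$.

Let $B=7/\beta$ and

$$\rho_n=\exp(-B^n),\qquad d_n=\rho_n^\sigma,\qquad\nu_n=(\rho_n/d_n)^3,$$

$$U_n=\rho_n^{-\gamma},\qquad H_n=U_n^{m-1},\qquad\ell_n=B^{2n}H_n^{-2}.$$

Then $\rho_{n+1}^\beta=\rho_n^7$ and $\rho_n^3\le\nu_n\le1$, and (4.1) gives

$$\begin{gathered}\rho_n^{-1-2\beta}\le H_n\le\rho_n^{-5/4},\qquad U_n^{p-1}\le\rho_n^{-5/2},\\\max\bigl\{U_n^{p-1}\nu_n^{5/6},\ U_n^m\nu_n^{1/r},\ U_n\nu_n^{1/2}\rho_n^{-1}\bigr\}\le\rho_n^{2\beta}.\end{gathered}\tag{4.2}$$

Only indices $n\ge n_0$ occur, where $n_0$ will be enlarged finitely many times. In Subsections a)–c), constants do not depend on $n$, on $n_0$, or on the parameters $N$ and $\delta$ introduced below. We write $X\lesssim Y$ for $X\le C^nY$. Note that $C^n\rho_n^c\to0$ for every $c>0$.

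• **Step 2.** *Spots and pulses.* Fix a smooth function $0\le\phi\le1$ with compact support in $\{|x|<1\}$ and with $\phi=1$ on $\{|x|\le1/2\}$. Consider those cubes of the grid $d_n\mathbb Z^3$ which lie in $\Omega$, and let $x_j$ be their centres. Since $\Omega$ is a Lipschitz domain, they cover it up to a set of measure at most $Cd_n$. Put

$$\phi_n(x)=\sum_j\phi\bigl((x-x_j)/\rho_n\bigr),\qquad\chi_n=\phi_n^{p-2},\qquad E_n=\operatorname{supp}\phi_n.$$

For large $n_0$, each spot lies within its cube. We have $|E_n|\le C\nu_n$ and $|\nabla\phi_n|+|\nabla\chi_n|\le C/\rho_n$.

Let $t_n=\frac T2(1+2^{n_0-n})$, so that $t_{n_0}=T$ and $t_n\downarrow T/2$. The interval $[t_{n+1},t_n]$ is called *stage $n$*. Its length $T_n$ satisfies $T_n\ge2^{-n}T/4\ge2\ell_n$. Put $t_n^*=t_{n+1}+\ell_n$ and $J_n=[t_{n+1},t_n^*]$.

Fix $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $\vartheta\not\equiv0$. Define $b_n>0$ by $b_n^mT_n\int_0^1\vartheta^m=3e^{\varepsilon T}$, and set

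$$\theta_n(t)=b_n\,\vartheta\Bigl(\frac{t-T+t_n}{T_n}\Bigr)+\vartheta\Bigl(\frac{t-t_{n+1}}{\ell_n}\Bigr),\qquad\Theta_n(t)=\int_0^te^{-\varepsilon(t-\tau)}\theta_n(\tau)^m\,d\tau.$$

The first pulse lies in $(0,T/2)$ and charges the gating variable. The second lies in $J_n$. The functions $\theta_n$ have disjoint supports, and

$$\theta_n\lesssim1,\qquad|\theta_n'|\lesssim H_n^2,\qquad0\le\Theta_n\le C,\qquad\Theta_n\ge3\ \text{ on }[T/2,T].$$

• **Step 3.** *The solution and the stimulus.* Define

$$\bar u=\sum_{n\ge n_0}U_n\theta_n\phi_n,\qquad\overline W=\sum_{n\ge n_0}\overline W_n,\qquad\overline W_n=-U_n^m\,\Theta_n\,\phi_n^m,$$

$$S=\partial_t\bar u+A\bar u+I_{ion}(\bar u,\overline W).$$

By (4.2), the $n$-th term of $\bar u$ is $\lesssim\rho_n^{2\beta}$ in $C^0[V]$ and in $C^1[L^{6/5}]$. In $C^0[L^p]$, it is $\lesssim(U_n^m\nu_n^{1/2})^{1/m}\le\rho_n^{2\beta/m}$. Further, $\|\overline W_n\|_{C^0[L^r]}\le C\rho_n^{2\beta}$. So the series converge in these spaces, and

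$$\sum_{k\le n}|\overline W_k|\le C\,n\,U_n^m,\qquad\Bigl\|\sum_{k>n}\overline W_k(t)\Bigr\|_2\le C\rho_{n+1}^{2\beta}=C\rho_n^{14}.\tag{4.3}$$

For $t\in\operatorname{supp}\theta_n$, it follows that

$$\|I_{ion}(\bar u,\overline W)\|_{6/5}\lesssim U_n^{p-1}\nu_n^{5/6}+H_n\rho_n^{14}\lesssim\rho_n^{2\beta}.$$

Thus $\|S(t)\|_{V^*}\lesssim\rho_n^{2\beta}$ there, and $S$ vanishes outside these supports. So $\|S\|_{L^\infty[V^*]}$ is arbitrarily small for large $n_0$.

Since the supports are disjoint, $\partial_t\overline W+\varepsilon\overline W+|\bar u|^m=0$. Hence $(\bar u,\overline W)$ is a weak solution for $\Phi_0=W_0=0$ and $I_i=-I_e=S$.

• **Step 4.** *The amplification factors.* During stage $n$, we have $\bar u=U_n\theta_n\phi_n$ with $0\le\theta_n\le1$, and

$$\begin{gathered}-f'(\bar u)-h'(\bar u)\,\overline W_n=\lambda_n(t)\,\chi_n(x),\\\lambda_n=H_n^2\,\theta_n^{m-2}\bigl((m-1)\Theta_n-(p-1)\theta_n^m\bigr).\end{gathered}\tag{4.4}$$

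The last bracket lies between $m-2>1$ and $C$. So $\lambda_n\ge0$, and $\lambda_n=0$ after $t_n^*$. With $\Lambda_n(t)=\int_{t_{n+1}}^t\lambda_n\,d\tau$ and $\Lambda_n^*=\Lambda_n(t_n^*)$, we get $cB^{2n}\le\Lambda_n^*\le CB^{2n}$.

Let $K_n\ge1$ be the mean value of $\exp(\Lambda_n^*\chi_n)$ over any one of the cubes. Since $\chi_n=1$ on the inner half of each spot, we have for large $n_0$

$$K_n\ge c\,\nu_n\,e^{\Lambda_n^*}\ge\exp(20\,B^{n+1})=\rho_{n+1}^{-20}.\tag{4.5}$$

Given $0<\delta\le\rho_{n_0}^{20}$, put $\delta_{n_0}=\delta$ and $\delta_{n+1}=\delta_n/K_n$. Then $\delta_n\le\rho_n^{20}$ for all $n\ge n_0$.

### b) The passage through one stage.

The pair $(\bar u+v,\overline W+z)$ solves the system with the same $S$ if

$$\begin{aligned}\partial_tv+Av&=F:=I_{ion}(\bar u,\overline W)-I_{ion}(\bar u+v,\overline W+z),\\\partial_tz+\varepsilon z&=g(\bar u)-g(\bar u+v).\end{aligned}\tag{4.6}$$

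On compact intervals $J\subset(T/2,T]$, we consider solutions with $v\in C^0[J,L^\infty]\cap L^2[J,V]$ and $z\in C^0[J,L^2]$. For these, $F\in C^0[J,L^2]$. The condition to be propagated is

$$\|v(t_n)-\delta_n\|_2+\|z(t_n)\|_{6/5}\le\rho_n^\beta\,\delta_n.\tag{4.7}$$

**Lemma 4.1.** *Let $n_0$ be large and $n\ge n_0$. Let $(v,z)$ solve (4.6) on $[t_{n+1},t']$, where $t'\le t_n$. Assume that $|v|\le\rho_n^{10}$ there, and that (4.7) holds with index $n+1$. Then $\|v(t)\|_2\le C\nu_n^{-1/2}\delta_n$ on $[t_{n+1},t']$. If $t'=t_n$, then (4.7) holds with index $n$.*

**Proof.** We omit the index $n$ where possible. Let $\mathbf 1$ be the indicator function of $E\times J=E_n\times J_n$.

• **Step 1.** *Linearization.* By (4.4), $F=\lambda\chi v+\mathcal R$ with

$$\begin{aligned}-\mathcal R={}&\bigl(f(\bar u+v)-f(\bar u)-f'(\bar u)v\bigr)+\bigl(h(\bar u+v)-h(\bar u)-h'(\bar u)v\bigr)\overline W\\&+h'(\bar u)\sum_{k\ne n}\overline W_k\,v+h(\bar u+v)\,z.\end{aligned}$$

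By Taylor's formula, $|v|\le\rho^{10}$ and (4.2), the first line is bounded by $C\rho^7(1+|\overline W|)|v|$. In the sum, the indices $k>n$ contribute a coefficient of $v$ whose $L^2$-norm is at most $CH\rho^{14}$. The indices $k<n$ contribute a coefficient bounded by

$$C\,n\,U_n^{m-2}U_{n-1}^m\,\mathbf 1=C\,n\,H^2\rho^{\gamma m(1-1/B)}\,\mathbf 1\le C\,n\,H^2\rho^{1/2}\,\mathbf 1.$$

Since $\bar u=0$ outside $E\times J$, we also have

$$|h(\bar u+v)|\le C(H\mathbf 1+\rho^{10}),\qquad|g(\bar u+v)-g(\bar u)|\le C(H\mathbf 1+\rho^{10})|v|.$$

In particular,

$$|z(t)|\le|z(t_{n+1})|+C\int_{t_{n+1}}^t(H\mathbf 1+\rho^{10})\,|v|\,d\tau.\tag{4.8}$$

Altogether, $|\mathcal R|\le\mathcal R_1+\mathcal R_2$, where

$$\begin{aligned}\mathcal R_1&=C\,\mathbf 1\,H^2\Bigl(n\rho^{1/2}|v|+\int_{t_{n+1}}^t|v|\,d\tau\Bigr),\\\mathcal R_2&=Q\,|v|+CH\,|z(t_{n+1})|+C\rho^7\int_{t_{n+1}}^t|v|\,d\tau,\qquad\|Q(t)\|_2\le C\rho^7.\end{aligned}$$

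From here on, we use only the equation $\partial_tv+Av=\lambda\chi v+\mathcal R$, these bounds and (4.8). All are homogeneous in $(v,z,\mathcal R)$. Dividing by $\delta_{n+1}$, we may therefore assume that $\delta_{n+1}=1$ and $\delta_n=K$. Then $\|v(t_{n+1})-1\|_2+\|z(t_{n+1})\|_{6/5}\le\rho^7$, and

$$\|\mathcal R_2(t)\|_{6/5}\le C\rho^5\Bigl(1+\|v(t)\|_V+\sup_{t_{n+1}\le\tau\le t}\|v(\tau)\|_2\Bigr).\tag{4.9}$$

• **Step 2.** *Amplification.* On $J'=J\cap[t_{n+1},t']$, put $v_0=e^{-\Lambda(1-\chi)}\in(0,1]$ and $y=e^{-\Lambda}v-v_0$. Then

$$\partial_ty+Ay+\lambda(1-\chi)\,y=-Av_0+e^{-\Lambda}\mathcal R,\qquad\|y(t_{n+1})\|_2\le\rho^7.$$

Let $Y=\|y\|_{C^0[J',L^2]}+\|y\|_{L^2[J',V]}$. By (4.2),

$$\|Av_0\|_{L^2[J',V^*]}\le C\|\nabla v_0\|_{L^2[J',L^2]}\le C\Lambda^*\rho^{-1}\nu^{1/2}\ell^{1/2}\lesssim\rho^{2\beta}\nu^{1/2}.$$

Since $\Lambda$ is nondecreasing, $e^{-\Lambda(t)}|v(\tau)|\le1+|y(\tau)|$ for $\tau\le t$. With $H^2\ell\lesssim1$, $\ell\lesssim\rho^2$ and (4.9), this gives

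$$\begin{aligned}\|e^{-\Lambda}\mathcal R_1\|_{L^1[J',L^2]}&\lesssim\rho^{1/2}(\nu^{1/2}+Y),\\\|e^{-\Lambda}\mathcal R_2\|_{L^2[J',L^{6/5}]}&\lesssim\rho^5(1+Y).\end{aligned}\tag{4.10}$$

We apply (2.7) with $k=\lambda(1-\chi)\ge0$. For large $n_0$, the terms with $Y$ on the right are absorbed, and

$$Y\lesssim\rho^{2\beta}\nu^{1/2}.\tag{4.11}$$

In particular, $Y\le\nu^{1/2}$. Now $v=e^{\Lambda\chi}+e^\Lambda y$, and $e^{\Lambda^*}\le CK/\nu$ by (4.5). Hence, on $J'$,

$$\|v(t)\|_2\le C\,(1+e^{\Lambda^*}\nu^{1/2})\le CK\nu^{-1/2}.$$

• **Step 3.** *The time after the pulse.* On $[t^*,t']$, we have $\lambda=0$ and $\mathcal R_1=0$. By (2.7) and (4.9), the number $X=\|v\|_{C^0[[t^*,t'],L^2]}+\|v\|_{L^2[(t^*,t'),V]}$ satisfies $X\le CK\nu^{-1/2}+C\rho^5X$. So $X\le CK\nu^{-1/2}$, which proves the first assertion.

Assume from now on that $t'=t_n$. Then (2.7) and (4.9) also give

$$\|v(t_n)-e^{-(t_n-t^*)A}v(t^*)\|_2\le C\rho^5K\nu^{-1/2}\le C\rho^3K.\tag{4.12}$$

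From (4.8), Hölder's inequality on $E$, $H\ell\lesssim\rho$ and $\nu^{-1/6}\le\rho^{-1/2}$, we get

$$\|z(t_n)\|_{6/5}\le\rho^7+C\,(H\ell\,\nu^{1/3}+\rho^{10})\,K\nu^{-1/2}\lesssim\rho^{1/2}K.\tag{4.13}$$

• **Step 4.** *Return to a constant.* Let $\|\psi\|_2=1$ and $\zeta(t)=e^{-(t_n-t)A}\psi$. On $J$, we have $t_n-t\ge T_n/2$, so (2.8) gives $\|\zeta\|_{C^{0,\alpha}}+\|A\zeta\|_\infty\lesssim1$. The function $\tilde v=v-e^{\Lambda\chi}=e^\Lambda y$ satisfies

$$\frac d{dt}(\tilde v,\zeta)=(\lambda\chi\tilde v+\mathcal R,\zeta)-(e^{\Lambda\chi},A\zeta)\quad\text{on }J.$$

Here $\chi\tilde v$ and $\mathcal R_1$ are supported in $E$, and $\|e^{\Lambda\chi}\|_1\le K|\Omega|$. We integrate over $J$ and use (4.10), (4.11) and (4.5):

$$|(\tilde v(t^*),\zeta(t^*))|\lesssim\rho^7+e^{\Lambda^*}\bigl(\Lambda^*\nu^{1/2}Y+\rho^{1/2}\nu+\rho^5\bigr)+\ell K\lesssim\rho^{2\beta}K.$$

On each cube, the function $e^{\Lambda^*\chi}-K$ has mean zero and $L^1$-norm at most $2Kd^3$. On the rest of $\Omega$, it is bounded by $K$. Therefore

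$$|(e^{\Lambda^*\chi}-K,\zeta(t^*))|\le CK\,(d^\alpha+d)\,\|\zeta(t^*)\|_{C^{0,\alpha}}\lesssim\rho^{2\beta}K.$$

The semigroup is symmetric and preserves constants. Adding the last two estimates and taking the supremum over $\psi$, we obtain

$$\|e^{-(t_n-t^*)A}v(t^*)-K\|_2\lesssim\rho^{2\beta}K.$$

Together with (4.12) and (4.13), this bounds the left-hand side of (4.7) by $C^n\rho^{2\beta}K$. For large $n_0$, this is at most $\rho^\beta K$. ∎

### c) Proof of Theorem 1.3.

• **Step 1.** *Finitely many stages.* For $N>n_0$, we solve (4.6) with $v(t_N)=\delta_N$ and $z(t_N)=0$, writing the first equation as

$$v(t)=\delta_N+\int_{t_N}^te^{-(t-\tau)A}F(\tau)\,d\tau.\tag{4.14}$$

On $[t_N,T]$, the right-hand sides of (4.6) are continuous in $t$ and Lipschitz on bounded sets as maps $L^\infty\times L^2\to L^2$. By (2.8), the norm of $e^{-tA}\colon L^2\to L^\infty$ is integrable in $t$. The contraction principle therefore gives a local solution, which continues as long as $\|v\|_\infty$ stays bounded. Since $F\in C^0[L^2]$, it belongs to the class considered in Subsection b). We claim that

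$$\|v(t)\|_\infty\le\rho_k^{10}\quad\text{during stage }k,\qquad n_0\le k<N.\tag{4.15}$$

Suppose that this holds up to a time $t'$ within stage $n$. Condition (4.7) is trivial for the index $N$. Applying Lemma 4.1. to the stages $k=N-1,\dots,n$ in turn, we find $\|v\|_2\le C\nu_k^{-1/2}\delta_k\le C\rho_k^{18}$ during stage $k$, up to $t'$. By (4.8),

$$\|z\|_2\le C\sum_{j\ge k}H_j\rho_j^{18}\le C\rho_k^{16}$$

during stage $k$. We also have $|F|\le C(H_k^2+U_k^{m-2}|\overline W|)|v|+CH_k|z|$ there. Hence (4.2) and (4.3) give

$$\|F\|_2\le C\bigl(k\,H_k^2\|v\|_2+H_k\rho_k^{14}\|v\|_\infty+H_k\|z\|_2\bigr)\le C\rho_k^{14}.\tag{4.16}$$

Now (4.14) and (2.8) yield $\|v(t')\|_\infty\le\delta_N+C\rho_n^{14}\le\frac12\rho_n^{10}$ for large $n_0$.

The bound in (4.15) is nondecreasing in time, and $\|v(t)\|_\infty$ is continuous. So the solution exists up to $T$ and satisfies (4.15) and (4.16), as well as (4.7) for $n_0\le n\le N$.

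• **Step 2.** *Passage to the limit.* Denote this solution by $(v^N,z^N)$ and its right-hand side by $F^N$. Extend them to $[0,t_N)$ by $\delta_N$, $0$ and $0$, respectively. Then $\partial_tv^N+Av^N=F^N$ on $(0,T)$. By (4.16), $v^N$ is bounded in $L^\infty[V]\cap W^{1,2}[L^2]$. By Theorem 1.6., 2), a subsequence converges in $C^0[L^2]$ and almost everywhere to a function $v$. This function is bounded, belongs to $L^\infty[V]$ and vanishes for $t\le T/2$.

By (4.15), the functions $g(\bar u)-g(\bar u+v^N)$ on $(t_N,T)$ are bounded by $C\sup_kH_k\rho_k^{10}\le C$. By dominated convergence, $z^N$ converges in $C^0[L^2]$ to a function $z\in C^0[L^\infty]$ with $z(0)=0$ which solves the second equation in (4.6). Along a further subsequence, $F^N$ converges almost everywhere to the function $F$ belonging to $(v,z)$. By (4.16), it also converges weakly in $L^2(\Omega_T)$.

Consequently, $(\bar u+v,\overline W+z)$ is a weak solution with zero initial values and the stimulus $S$, and $\overline W+z\in C^0[L^r]$.

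• **Step 3.** *The solutions are distinct.* The limit satisfies (4.7) for all $n\ge n_0$. Hence

$$\delta=\lim_{n\to\infty}K_{n_0}\cdots K_{n-1}\,\frac1{|\Omega|}\int_\Omega v(x,t_n)\,dx.$$

Neither $S$ nor the numbers $K_n$ depend on $\delta$. So different values $\delta\in(0,\rho_{n_0}^{20}]$ give different weak solutions for the same data. ∎

### d) Proof of Theorem 1.4.

Both models have $h(\varphi)=\varphi$ and $|g(\varphi)|\le C(1+\varphi^2)$. The primitive $\hat f(\varphi)=\int_0^\varphi f$ satisfies $c\varphi^4-C\le\hat f(\varphi)\le C(1+\varphi^4)$. Put

$$\mathcal E(u,W)=\tfrac12\langle Au,u\rangle+\int_\Omega\bigl(\hat f(u)+\tfrac12Wu^2\bigr)\,dx.$$

• **Step 1.** *The data.* Fix $x_0\in\Omega$. For small $\rho>0$ and with $\phi$ as in Subsection a), let $\Phi_0=\rho^{-1}\phi((x-x_0)/\rho)$. Let $W_0=-k\rho^{-2}$ on $\{|x-x_0|<\rho\}$ and $W_0=0$ elsewhere. Then

$$\|\Phi_0\|_2^2=C\rho,\qquad\|W_0\|_r=C_r\,k\,\rho^{3/r-2},\qquad\mathcal E(\Phi_0,W_0)\le(C-ck)/\rho.$$

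We fix $k$, independently of $\rho$, such that $\mathcal E(\Phi_0,W_0)\le-3/\rho$. As $\rho\to0$, the data behave as stated in the theorem. The constants below do not depend on $\rho$.

• **Step 2.** *The energy stays negative.* Let $u_N$ be the Galerkin approximations from Proposition 2.3. Since $u_N(0)\to\Phi_0$ in $V$, their initial energy is at most $-2/\rho$ for large $N$. In (2.11), we use $|W_0|P^2\le\eta P^4+C_\eta W_0^2$ and $\|W_0\|_2^2=C/\rho$. This gives

$$\|Z_N(t)\|_2^2+\int_0^t\|u_N\|_4^4\,d\tau\le C\,(1+t/\rho).$$

Testing the Galerkin equation with $\partial_tu_N$, we find

$$\begin{aligned}\frac d{dt}\mathcal E(u_N,W_N)&=-\|\partial_tu_N\|_2^2-\tfrac12\int_\Omega\bigl(\varepsilon W_N+g(u_N)\bigr)u_N^2\,dx\\&\le C\bigl(\rho^{-1}+\|Z_N\|_2^2+\|u_N\|_4^4\bigr).\end{aligned}$$

Hence $\mathcal E(u_N(t),W_N(t))\le-2/\rho+C(1+t/\rho)$.

• **Step 3.** *Conclusion.* Absorbing $Z_Nu_N^2$ into $\hat f(u_N)$, we also have

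$$\mathcal E(u_N,W_N)\ge-\tfrac12\int_\Omega|W_0|\,u_N^2\,dx-C\,(1+\|Z_N\|_2^2).$$

So there is a time $t_0\in(0,T]$, independent of $\rho$, such that $\int_\Omega|W_0|\,u_N(t)^2dx\ge1/\rho$ for $t\le t_0$, small $\rho$ and large $N$. Now $W_0$ is bounded, and a subsequence of $u_N$ converges in $L^2(\Omega_T)$ to the weak solution $u$. We conclude that

$$\frac{t_0}\rho\le\int_0^{t_0}\!\!\int_\Omega|W_0|\,u^2\,dx\,dt\le\|W_0\|_{3/2}\,\|u\|^2_{L^2[L^6]}\le C\,\|u\|^2_{L^2[V]}.$$

Letting $\rho\to0$ completes the proof. ∎

### e) Remarks.

**Remark 4.2.** By Theorem 1.6., 1), all solutions in Theorem 1.3. satisfy the energy equality. An energy inequality therefore cannot select one of them.

**Remark 4.3.** Theorem 1.3. exhibits one model for each order $p>6$. It does not assert non-uniqueness for all such models. If $h$ is constant, for instance, then $X_2=0$ in the proof of Proposition 3.1., and uniqueness holds for every $p$. Theorem 1.4. concerns the loss of stability below $L^{3/2}$ and makes no statement about uniqueness there.

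## References.

1. [Albritton/Brué/Colombo 22] Albritton, D.; Brué, E.; Colombo, M.: *Non-uniqueness of Leray solutions of the forced Navier-Stokes equations.* Ann. of Math. **196** (2022), 415–455

2. [Boulakia/Fernández/Gerbeau/Zemzemi 08] Boulakia, M.; Fernández, M. A.; Gerbeau, J.-F.; Zemzemi, N.: *A coupled system of PDEs and ODEs arising in electrocardiograms modeling.* Appl. Math. Res. Express (2008)

3. [Bourgault/Coudière/Pierre 09] Bourgault, Y.; Coudière, Y.; Pierre, C.: *Existence and uniqueness of the solution for the bidomain model used in cardiac electrophysiology.* Nonlinear Anal. Real World Appl. **10** (2009), 458–482

4. [Brezis/Kato 79] Brezis, H.; Kato, T.: *Remarks on the Schrödinger operator with singular complex potentials.* J. Math. Pures Appl. **58** (1979), 137–151

5. [Chepyzhov/Vishik 02] Chepyzhov, V. V.; Vishik, M. I.: *Attractors for Equations of Mathematical Physics.* American Mathematical Society; Providence 2002

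6. [Coiculescu/Palasek 25] Coiculescu, M. P.; Palasek, S.: *Non-uniqueness of smooth solutions of the Navier-Stokes equations from critical data.* arXiv:2503.14699

7. [Colli Franzone/Savaré 02] Colli Franzone, P.; Savaré, G.: *Degenerate evolution systems modeling the cardiac electric field at micro- and macroscopic level.* In: Evolution Equations, Semigroups and Functional Analysis. Birkhäuser; Basel 2002, 49–78

8. [Glogić/Hofmanová/Lange/Luongo 25] Glogić, I.; Hofmanová, M.; Lange, T.; Luongo, E.: *Non-uniqueness of mild solutions to supercritical heat equations.* arXiv:2501.17032

9. [Hieber/Prüss 18] Hieber, M.; Prüss, J.: *On the bidomain problem with FitzHugh-Nagumo transport.* Arch. Math. **111** (2018), 313–327

10. [Kunisch/Wagner 14] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (IV): corrected proofs of the stability and regularity theorems.* arXiv:1409.6904 (version of August 2015)

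11. [Nittka 11] Nittka, R.: *Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains.* J. Differential Equations **251** (2011), 860–880; arXiv:0906.5285

12. [Simon 87] Simon, J.: *Compact sets in the space $L^p(0,T;B)$.* Ann. Mat. Pura Appl. **146** (1987), 65–96

13. [Veneroni 09] Veneroni, M.: *Reaction-diffusion systems for the macroscopic bidomain model of the cardiac electric field.* Nonlinear Anal. Real World Appl. **10** (2009), 849–868

14. [Vishik 18] Vishik, M.: *Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid. Parts I and II.* arXiv:1805.09426, arXiv:1805.09440
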